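# Whom Does Selective Fair Scheduling Block?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective fair scheduling raises throughput by blocking users, subject to a service level agreement (SLA) that caps the blocking probability at $\epsilon$. It was designed to shed users with poor channels. We determine whom the optimal policy actually blocks in three limiting regimes. We assume proportional fairness, uncapped Shannon rates, and independent fading from a class that includes Rayleigh. First let the average SNR have a power-law upper tail, as it does in a uniformly populated disc. With a bounded number of users and $\epsilon\to0$, almost every blocking decision leaves only the strongest user in service. The blocked users are themselves *strong*: their SNR in dB grows like $\sqrt{\ln(1/\epsilon)}$. The throughput gain is $(c+o(1))\,\epsilon\ln(1/\epsilon)$ with an explicit $c$, whereas SNR thresholds gain $O(\epsilon)$. With $\epsilon$ fixed and a growing number of users, the policy blocks nobody with limiting probability $1-\epsilon$, and otherwise blocks all but $O(1)$ users. Such blackouts also occur with bounded SNR: in a crowded annular cell, the served fraction concentrates on 0 and 1.

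## I. Introduction

A base station that treats its users fairly gives up part of its throughput, a loss called the Price of Fairness ($PoF$) [2]. Destounis, Paschos and Gesbert [1] proposed to recover some of it by *selective fairness*, which blocks some users and is fair to the others. Their motivation is the user in a basement or at the cell edge. To protect subscribers, an SLA limits the probability of being blocked to $\epsilon$. In their simulations of proportional fairness with $\epsilon=5\%$, optimized blocking yields $40\%$ more throughput than the best SNR threshold.

This figure calls for an explanation. Proportional fairness gives users roughly equal airtime, so dropping the weakest $5\%$ should free about $5\%$ of it. Where does the rest come from, and who pays for it? *For proportional fairness with Shannon rates and Rayleigh-like fading, we identify the optimal policy in three limiting regimes. In none of them does it target weak users. It saves its blocking budget, and occasionally clears the cell for its strongest users.*

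We start with a single realization of the user positions. The key fact is that a user with a constant rate, competing with $s-1\ge1$ fading users, receives less than a fraction $2/(s+1)$ of the slots. It follows that when one user is much stronger than the rest, it is optimal to serve either everyone or that user alone (Theorem 1).

We then let the average SNR have a power-law upper tail. For a bounded population and $\epsilon\to0$, we find the optimal gain to first order. It is of order $\epsilon\ln(1/\epsilon)$, and the SNR of the blocked users tends to infinity, however many weak users the SNR distribution contains (Theorem 2). For fixed $\epsilon$ and a growing population, we find the limiting law of the served set, which is either everybody or a few of the strongest users (Theorem 3). Finally, we solve the crowded cell with bounded SNR. There, power-law path loss in an annulus again produces *blackouts*, that is, realizations in which nearly everyone is blocked (Theorem 4).

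### A. Related work

The problem we solve is the stochastic problem of [1]. That paper gives online algorithms for it and measures the gain by simulation. We know of no earlier analysis of whom its solution blocks, or of how the gain scales. Flow-level admission control with opportunistic scheduling is studied in [3].

Proportional fair scheduling and its convergence are treated in [4], [5]. Its throughputs are explicit when the users' rates are scaled copies of one random variable, and all users then receive equal airtime [6]. Shannon rates at unequal SNRs are not of this form, and are usually handled by approximation [7]. The resulting differences in airtime are what decide who is blocked in Theorem 2.

Under unbounded path loss, the maximum throughput of $n$ users grows like $\ln n$ rather than $\ln\ln n$ [8]. Murin, Ercan and Farsad [9] observe that proportional fairness forgoes the diversity of slow heavy-tailed shadowing. Theorem 3 shows that an SLA recovers exactly a fraction $\epsilon$ of the $\ln n$ term. Since unbounded path loss can distort conclusions [10], Theorem 4 dispenses with it.

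We use the market description of proportional fairness, which goes back to Eisenberg and Gale [11]. Two known facts are rederived when needed: removing users hurts no remaining user [12], and the remaining users' relative gains sum to at most the number removed (cf. [13]). Comparing a distribution with the exponential, as in our fading assumption, is a standard device of reliability theory [14].

## II. System model

### A. Wireless downlink

A *realization* consists of a set $\mathcal K$ of $N$ active users with average SNRs $\gamma_k>0$. The $\gamma_k$ are i.i.d. and independent of $N$. In each slot the base station serves one user, and user $k$ can receive at rate
$$R_k=f_k(X_k),\qquad f_k(z)=\ln\big(1+\gamma_k\psi(z)\big).$$
The $X_k$ are independent unit exponentials, so $\psi(X_k)$ is the fading power. Unlike [1], we do not restrict the rates to a finite set. The next assumption holds throughout.

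**Assumption 1 (Fading).** The function $\psi:(0,\infty)\to(0,\infty)$ is continuously differentiable, $\psi(1)=1$, and $a\le z\psi'(z)/\psi(z)\le1$ for some $a>0$.

Rayleigh fading is $\psi(z)=z$. Nakagami-$m$ fading with $m\ge1$ also qualifies, after a fixed factor is absorbed into $\gamma_k$. Indeed, $\psi$ is then concave, and $z\psi'/\psi$ tends to $1/m$ at zero and to $1$ at infinity.

We call $L_k=\ln(1+\gamma_k)$ the *level* of user $k$. At high SNR it is essentially proportional to the SNR in dB. Since $zf_k'=(1-e^{-f_k})\,z\psi'/\psi$, we have
$$\frac{a}{1+f_k}\le\frac{d\ln f_k}{d\ln z}\le\min\Big\{1,\frac1{f_k}\Big\}.\tag{1}$$
Integrating from $z=1$ gives
$$|f_k(z)-L_k|\le|\ln z|,\qquad \min\{1,z\}L_k\le f_k(z)\le\max\{1,z\}L_k .\tag{2}$$
In particular, $\mathbb E|R_k-L_k|\le2$ and $L_k/2\le\mathbb ER_k\le2L_k$. Within a realization, expectations are over the fading only.

Theorems 2 and 3 need a second assumption.

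**Assumption 2 (SNR tail).** For some $A,\kappa>0$, we have $\mathbb P(\gamma>x)\sim Ax^{-\kappa}$ as $x\to\infty$.

This holds with $\kappa=2/\beta$ for users placed uniformly in a disc with path-loss exponent $\beta$, with or without log-normal shadowing. It puts no restriction on how weak users can be.

### B. Proportional fairness

Let $S$ be a nonempty set of $s$ admitted users. The proportionally fair vector $x(S)$ maximizes $\sum_{k\in S}\ln x_k$ over the feasible throughputs. We write $T(S)=\sum_{k\in S}x_k(S)$ and $T(\emptyset)=0$. The optimality condition is
$$\sum_{k\in S}\frac{y_k}{x_k(S)}\le s\quad\text{for every feasible }y.\tag{3}$$
Call $B_k=R_k/x_k(S)$ the *bid* of user $k$. By (3), the fair schedule serves the highest bidder, and ties have probability zero. If $\phi_k$ indicates that $k$ is served, then
$$\mathbb E[B_k\phi_k]=1,\qquad \mathbb E\max_{k\in S}B_k=s,\qquad x_k(S)\ge\frac{\mathbb ER_k}{s}.\tag{4}$$

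### C. The SLA

A policy chooses $S\subseteq\mathcal K$ as a possibly random function of the realization. For statistically identical subscribers, the problem of [1] is
$$\mathrm{OPT}(\epsilon)=\max\ \mathbb E\,T(S)\quad\text{subject to}\quad\mathbb E\big[N-|S|\big]\le\epsilon\,\mathbb EN .\tag{5}$$
The *gain* of a policy is $\mathbb E[T(S)-T(\mathcal K)]$. Let $S_j$ denote the set of the $j$ strongest users. The online scheduler of [1] chooses only among the sets $S_j$. All our results hold whether (5) ranges over these sets or over all subsets.

Problem (5) is linear in the policy and has one constraint. By Lagrangian duality, each $\epsilon>0$ has a *price* $\theta\ge0$ such that every optimal policy almost surely chooses a maximizer of
$$T(S)+\theta|S|.\tag{6}$$
If $\theta>0$, the constraint holds with equality.

A policy is *local* if it applies the same rule to each user independently, using only that user's SNR. SNR thresholds are local.

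## III. Blocking in a single realization

The rate of a strong user fluctuates little relative to its mean. This suggests the following idealization.

**Definition (Steady share).** For $k\in S$, let $\sigma_k(S)$ be the fraction of slots that proportional fairness would give to $k$ if $R_k$ were replaced by a positive constant.

**Lemma 1.** If $k\in S$ and $|S|=s$, then $|x_k(S)-\sigma_k(S)L_k|\le6\sqrt{sL_k}$.

By (4), the steady share is at least $1/s$. The next two lemmas determine how much larger it can be.

**Lemma 2.** For each $s\ge2$ there is a number $\bar\sigma_s<2/(s+1)$, depending only on $s$, such that $\sigma_k(S)\le\bar\sigma_s$ whenever $|S|=s$.

The number $\bar\sigma_s$ is the steady share against $s-1$ users with exponentially distributed rates. The margin is narrow: $\bar\sigma_2\approx0.659$ and $\bar\sigma_3\approx0.488$.

**Lemma 3.** Let $|S|=s\ge2$, and let $\ell$ be the lowest level in $S\setminus\{k\}$. For constants $c,C>0$ depending only on $s$ and $a$,
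$$\frac{c}{1+\ell}\le\sigma_k(S)-\frac1s\le\frac{C}{1+\ell}.$$

Thus a strong user keeps more airtime against weak competitors than against very strong ones. A weak user's rate fluctuates widely, so it is served at its peaks and needs relatively few slots.

**Theorem 1 (All or one).** For each $n\ge2$ there is a constant $C_n$ with the following property. If a realization has $n$ users and
$$L_1\ge C_n(1+L_2+\dots+L_n),$$
then at every price $\theta\ge0$, every maximizer of (6) is $\mathcal K$ or $\{1\}$.

All proofs are given in the Appendix.

## IV. Stringent SLAs

When $\epsilon$ is small, the budget should be spent on the rare realizations in which blocking pays most.

**Theorem 2.** Let Assumption 2 hold, and let $N$ be bounded with $\mathbb P(N\ge2)>0$. Let $n$ be the smallest integer $n\ge2$ with $\mathbb P(N=n)>0$. There are constants $c,C>0$, independent of $\epsilon$, such that the following hold as $\epsilon\to0$.

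1. The optimal gain is
$$\mathrm{OPT}(\epsilon)-\mathrm{OPT}(0)=\frac{\mathbb EN}{\kappa n}\,\epsilon\ln\frac1\epsilon+O\Big(\epsilon\sqrt{\ln(1/\epsilon)}\Big).$$
2. Given that an optimal policy blocks someone, with probability tending to one the cell has exactly $n$ users, only the strongest is served, and every blocked user $k$ satisfies
$$c\sqrt{\ln(1/\epsilon)}\le\ln\gamma_k\le C\sqrt{\ln(1/\epsilon)}.$$
3. Every local policy that meets the SLA gains at most $C\epsilon$.

In particular, users below any fixed SNR bear a vanishing part of the blocking.

The square root comes from a balance between two effects. Blocking is triggered by a user whose level is of order $\ln(1/\epsilon)$. By Lemma 3, competitors of level $\ell$ reduce the benefit of clearing the cell by an amount of order $\ln(1/\epsilon)/\ell$. On the other hand, such competitors appear only with probability $e^{-\Theta(\ell)}$.

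## V. Crowded cells

We now fix $\epsilon\in(0,1)$ and let $N=n$ tend to infinity. We first estimate the fair throughputs of a large group, uniformly over SNRs that may be polynomial in its size.

**Lemma 4.** Fix $\pi\in(0,1)$ and $D>0$. There is $c\in(0,1)$ such that the following holds for all large $s$. Suppose that $|S|=s$, that at least $\pi s$ users of $S$ have $\gamma_k\ge\pi$, and that all have $L_k\le D\ln s$. Then, uniformly over such $S$ and over $k\in S$,
$$x_k(S)=\Big(1+O\Big(\frac1{\ln s}\Big)\Big)\frac{f_k(\ln s)}{s}.\tag{7}$$
Moreover, there is $p\le4s$ with
$$\max_{j\in S}\mathbb P(B_j>p)\le s^{-c},\qquad\sum_{j\in S}\mathbb P(B_j>p)\ge5\ln s.\tag{8}$$

Property (8) will show that the airtime freed by a few blocked users is spread over many others. Too little of it reaches the strongest users to justify the price.

### A. Unbounded SNR

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put
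$$g_j=\mathbb E\ln\psi\Big(\max_{i\le j}X_i\Big),\qquad W_j=g_j-\frac1{\kappa j}\sum_{i\le j}\ln\Gamma_i .$$
Since $g_j=O(\ln\ln j)$, we have $W_j\to-\infty$ almost surely. The maximum $W=\max_jW_j$ has no atoms and is almost surely attained at a unique index $J$. Choose $w_\epsilon$ with $\mathbb P(W>w_\epsilon)=\epsilon$.

**Theorem 3.** Let Assumption 2 hold, fix $\epsilon\in(0,1)$, and let $N=n\to\infty$. The set $S$ chosen by any optimal policy satisfies
$$\mathbb P(S=\mathcal K)\to1-\epsilon,\qquad\mathbb P(S=S_j)\to\mathbb P(J=j,\ W>w_\epsilon)\quad(j=1,2,\dots).$$
These limits sum to one. Furthermore, $\mathrm{OPT}(\epsilon)\sim(\epsilon/\kappa)\ln n$, whereas every local policy that meets the SLA has expected throughput $O(\ln\ln n)$.

The maximum sum throughput is asymptotic to $\kappa^{-1}\ln n$. So the optimal $PoF$ tends to $1-\epsilon$, while that of any SNR threshold tends to one.

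### B. Bounded SNR

Suppose now that $\ln\gamma$ is bounded, and let $Q$ be its nonincreasing quantile function on $(0,1)$. Define
$$\bar Q(u)=\frac1u\int_0^uQ(v)\,dv,\qquad\bar Q(0)=Q(0+).$$
Let $\hat Q$ be the least concave majorant of $\bar Q$ on $[0,1]$.

**Theorem 4.** Let $\ln\gamma$ be bounded, fix $\epsilon\in(0,1)$, and let $N=n\to\infty$. The optimal gain tends to $\hat Q(1-\epsilon)-\bar Q(1)$. The gain of an SNR threshold that blocks with probability $\epsilon$ tends to $\bar Q(1-\epsilon)-\bar Q(1)$.

If $Q$ is strictly convex, the optimal gain tends to $\epsilon\,(Q(0+)-\mathbb E\ln\gamma)$. Under any optimal policy, the served fraction $|S|/n$ then converges in law to a variable equal to $0$ with probability $\epsilon$ and to $1$ otherwise.

For users placed uniformly in an annulus with path-loss exponent $\beta$ and no shadowing,
$$Q(u)=\text{const}-\tfrac\beta2\ln\big(u_0+(1-u_0)u\big),$$
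where $u_0$ is the squared ratio of the inner to the outer radius. This function is strictly convex. Blackouts are therefore optimal in the limit for every such annulus and every $\beta>0$.

## VI. Numerical results

We report evaluations of the formulas; we ran no simulations. Take an annulus whose radii differ by a factor of 10, with $\beta=4$ and $\epsilon=5\%$. By Theorem 4, the limiting gain of the SNR threshold is $0.098$ nats per slot. The optimal gain is $0.365$ nats, about $3.7$ times as much.

The relative gains over thresholds reported in [1] can be compared with the scaling in Theorem 2.

| $\epsilon$ | Reported gain | Gain$/\epsilon$ | Gain$/(\epsilon\ln(1/\epsilon))$ |
|---|---|---|---|
| 0.05 | 0.40 | 8 | 2.7 |
| 0.01 | 0.10 | 10 | 2.2 |
| 0.001 | 0.02 | 20 | 2.9 |

The last column is roughly constant. This is only a consistency check, since our result is asymptotic and [1] does not specify its path-loss law.

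## VII. Conclusions

Selective fairness was introduced to limit the cost of poor channels. In the regimes studied here, its optimal policy instead uses the SLA to hand the cell to the strongest users. A cap on the average blocking probability does not prevent this. An operator who wants to avoid blackouts needs a further constraint, such as a cap on the blocked fraction in each realization.

Our results concern proportional fairness with uncapped Shannon rates, and Theorems 2–4 are limit statements. The drift of blocking toward strong users in Theorem 2 is slow and relies on unbounded SNR. We have not treated other fairness criteria or finite rate tables.

## Appendix

The constant $C$ may change from line to line. We write $\mathbb E[Y;F]$ for $\mathbb E[Y\mathbf 1_F]$.

### Proof of Lemma 1

Rescaling a user's rate leaves the fair schedule unchanged. Divide each $R_j$ by $L_j$ and let $u$ be the resulting fair vector. Let $v$ be the fair vector when the rate of $k$ is then replaced by $1$. Thus $u_k=x_k(S)/L_k$ and $v_k=\sigma_k(S)$. By (2) and (4), all coordinates of $u$ and $v$ lie in $[1/(2s),2]$.

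Any schedule gives the same throughputs in the two systems, except in coordinate $k$. There they differ by at most $\mathbb E|R_k/L_k-1|\le2/L_k$. Applying (3) in each system to the fair schedule of the other gives
$$\sum_j\frac{v_j}{u_j}\le s+\frac{4s}{L_k},\qquad\sum_j\frac{u_j}{v_j}\le s+\frac{4s}{L_k}.$$
Adding these yields $\sum_j(u_j-v_j)^2/(u_jv_j)\le8s/L_k$. Hence $(u_k-v_k)^2\le32s/L_k$. ∎

### Proof of Lemma 2

Give user $k$ the constant rate $1$ and write $\sigma=\sigma_k(S)$, so that its bid is $1/\sigma$. Number the other users $1,\dots,m$, where $m=s-1$. Let $z_j$ be the value of $X_j$ at which $B_j=1/\sigma$. Then
$$\sigma=\prod_{j=1}^m(1-e^{-z_j}).\tag{9}$$
User $j$ is served only if $X_j\ge z_j$. In that case $B_j\le X_j/(\sigma z_j)$, because $f_j(z)/z$ is nonincreasing by (1). So (4) gives
$$\sigma z_j\le\mathbb E[X_j\phi_j].\tag{10}$$

Define $z$ by $(1-e^{-z})^m=\sigma$, and let $H=\max_{j\le m}X_j$. The function $\ln(1-e^{-z})$ is concave and increasing, so (9) implies $\sum_jz_j\ge mz$. Users $1,\dots,m$ are served on an event of probability $1-\sigma=\mathbb P(H>z)$. Among events of this probability, $\{H>z\}$ maximizes the integral of $H$. Summing (10) therefore gives
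$$m\sigma z\le\mathbb E[H;H>z].\tag{11}$$
The left side increases with $\sigma$ and the right side decreases. Let $\bar\sigma_s$ be the value of $\sigma$ at which they agree. It remains to show that (11) fails at $\sigma=2/(m+2)$.

At this value, put $q=e^{-z}$ and $y=(m+2)q$. We have $q\le1/3$, since $(3/2)^m\ge1+m/2$. If exactly $i\ge1$ of the $X_j$ exceed $z$, the conditional mean of $H-z$ is $1+\frac12+\dots+\frac1i\le\frac{1+i}2$. Therefore
$$\mathbb E[H;H>z]\le(1-\sigma)z+\frac{1-\sigma+mq}{2}=(1-\sigma)\Big(z+\frac{1+y}2\Big).$$
As $m\sigma=2(1-\sigma)$, it suffices to prove $2z>1+y$.

From $(1-q)^m=2q/y$ and $mq=y-2q$ we get
$$z=\ln\frac2y-m\ln(1-q)\ge\ln\frac2y+(y-2q)\Big(1+\frac q2\Big),$$
and so
$$2z-1-y\ge2\ln\frac2y+y-1+q(y-4)-2q^2 .$$
For fixed $y>0$ the right side is concave in $q$, so we need only check $q=0$ and $q=1/3$. At $q=0$ its minimum over $y$ is $1$. At $q=1/3$ it equals $2\ln(2/y)+4y/3-23/9$. This is smallest at $y=3/2$, where it equals $2\ln(4/3)-5/9>0$. ∎

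### Proof of Lemma 3

Keep the notation of the previous proof. Since $\sigma\ge1/s$, relations (9) and (10) give $1/s\le z_j\le s$. By (4),
$$s\sigma-1=\mathbb E\max_{j\le m}\Big(\frac{f_j(X_j)}{f_j(z_j)}-1\Big)^+ .$$

Suppose $X_j>z_j$. By (1), we have both $f_j(X_j)/f_j(z_j)\le sX_j$ and $f_j(X_j)-f_j(z_j)\le\ln(X_j/z_j)\le sX_j$. Also $f_j(z_j)\ge L_j/s$ by (2). So the $j$th term is at most $sX_j\min\{1,s/L_j\}$. Summing over $j$ proves the upper bound.

For the lower bound, take $j$ with $L_j=\ell$. On the event $X_j\ge2s$, which has probability $e^{-2s}$, (1) and (2) show that the $j$th term is at least
$$\ln\frac{f_j(2s)}{f_j(s)}\ge\frac{a\ln2}{1+\ell+\ln(2s)}.\qquad∎$$

### Proof of Theorem 1

The set $\{1\}$ beats the empty set and every other singleton. Let $2\le s=|S|<n$. By Lemmas 1 and 2,
$$T(S)\le\bar\sigma_sL_1+6\sqrt{nL_1}+2\sum_{j\ge2}L_j .$$
On the other hand, $T(\{1\})\ge L_1-2$ and $T(\mathcal K)\ge(L_1-2)/n$. Hence
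$$\frac{n-s}{n-1}T(\{1\})+\frac{s-1}{n-1}T(\mathcal K)\ge\frac{n-s+1}{n}(L_1-2)\ge\frac{2}{s+1}(L_1-2).$$
Since $\bar\sigma_s<2/(s+1)$, this exceeds $T(S)$ when $C_n$ is large. The same mixture of the sizes $1$ and $n$ equals $s$. So at every price, $\{1\}$ or $\mathcal K$ is strictly better than $S$. ∎

### Proof of Theorem 2

Let $I$ be the maximum of $(T(S)-T(\mathcal K))/(N-|S|)$ over the permitted nonempty sets $S\ne\mathcal K$, with $I=-\infty$ if $N\le1$. At price $\theta$, someone is blocked if $I>\theta$, and nobody is blocked if $I<\theta$. Note that $\mathbb P(L>x)\sim Ae^{-\kappa x}$. In the first three steps, $\theta$ is an arbitrary large number.

*Step 1: upper bounds on the probability of blocking.* Suppose that $S$ blocks $b\ge1$ users and is at least as good as $\mathcal K$ at price $\theta$. Then $N\ge n$.

First let $s=|S|\ge2$. Then $\bar\sigma_s<2/(s+1)\le(b+1)/N$. As $N$ is bounded, Lemmas 1 and 2 together with (4) give a constant $\eta>0$ such that
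$$\theta b\le\sum_{k\in S}\Big[\Big(\bar\sigma_s-\frac1N\Big)L_k+C\sqrt{L_k}+C\Big]\le\frac{b}{(1+2\eta)N}\sum_{k\in\mathcal K}L_k+C .$$
Thus $\sum_kL_k\ge(1+2\eta)n\theta-C$. Since $\mathbb Ee^{tL}<\infty$ for every $t<\kappa$, Chernoff's bound shows that this has probability $O(e^{-(1+\eta)\kappa n\theta})$.

Next let $S=\{k\}$. By (4), $\theta(N-1)\le(1-1/N)\mathbb ER_k$, so
$$L_k\ge N\theta-2.\tag{12}$$
The probability that this happens with $N>n$ is $O(e^{-\kappa(n+1)\theta})$. With $N=n$ it is $O(e^{-\kappa n\theta})$. Altogether,
$$\mathbb P(I\ge\theta)\le Ce^{-\kappa n\theta}.\tag{13}$$

*Step 2: a lower bound.* Let $N=n$, let user 1 be the strongest, and put $\ell=\min_{j\ge2}L_j$. Write $\delta=\sigma_1(\mathcal K)-1/n$, which is of order $1/(1+\ell)$ by Lemma 3. If $L_1\le2n\theta$, Lemma 1 gives
$$T(\{1\})-T(\mathcal K)=\Big(\frac{n-1}{n}-\delta\Big)L_1-\sum_{j\ge2}x_j(\mathcal K)+O(\sqrt\theta).\tag{14}$$
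Here $0\le x_j(\mathcal K)\le2L_j$. Consider the event
$$n\theta+D\sqrt\theta\le L_1\le2n\theta,\qquad\sqrt\theta\le L_j\le2\sqrt\theta\quad(j\ge2).$$
On this event, (14) exceeds $(n-1)\theta$ if the constant $D$ is large enough. Hence, for some $C_1$,
$$\mathbb P(I>\theta)\ge e^{-\kappa n\theta-C_1\sqrt\theta}.\tag{15}$$

*Step 3: who is blocked.* By Step 1, every kind of blocking other than "$N=n$ and $|S|=1$" has probability negligible compared with (15). So does the event that some level exceeds $2n\theta$. In the remaining case the served user is the strongest, and we call it user 1.

By (12) and independence, the probability that such blocking occurs with some blocked user of level above $D'\sqrt\theta$ is $O(e^{-\kappa n\theta-\kappa D'\sqrt\theta})$. This is negligible when $\kappa D'>C_1$.

Suppose instead that $\ell\le d\sqrt\theta$. By Lemma 3 and (12), $\delta L_1\ge(c'/d)\sqrt\theta$ for large $\theta$, where $c'>0$ does not depend on $d$. Blocking requires (14) to be at least $(n-1)\theta$. For small $d$ this forces
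$$L_1\ge n\theta+(c'/d-C)\sqrt\theta .$$
This event is also negligible compared with (15) when $d$ is small enough.

So, conditionally on blocking, with probability tending to one we have $N=n$, only the strongest user is served, and all blocked levels lie in $[d\sqrt\theta,D'\sqrt\theta]$.

*Step 4: the price and the gain.* Now let $\theta$ be the price for $\epsilon$, and put $\theta_0=\ln(1/\epsilon)/(\kappa n)$. The SLA gives $\mathbb P(I>\theta)\le\epsilon\mathbb EN$, so $\theta\to\infty$ by (15). The SLA is therefore tight, which gives $\epsilon\mathbb EN\le C\,\mathbb P(I\ge\theta)$. By (13) and (15),
$$\theta=\theta_0+O(\sqrt{\theta_0}).$$
Together with Step 3, this proves part 2.

Since the chosen set is at least as good as $\mathcal K$ in (6), the gain is at least $\theta\epsilon\mathbb EN$. By the definition of $I$ and (13), it is at most
$$\theta_0\epsilon\mathbb EN+C\,\mathbb E(I-\theta_0)^+\le\theta_0\epsilon\mathbb EN+C\epsilon .$$
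This proves part 1.

For any policy, $T(S)-T(\mathcal K)\le\sum_{k\notin S}\sum_{j\ne k}2L_j$. Under a local policy, the event $k\notin S$ is independent of the other levels. The gain is then at most $2\epsilon\,\mathbb E[N^2]\,\mathbb EL$, which proves part 3. ∎

### Proof of Lemma 4

Define $z_j(p)$ by $f_j(z_j(p))=p\,x_j(S)$, so that $\mathbb P(B_j>p)=e^{-z_j(p)}$. Let $G(p)=\mathbb P(\max_jB_j\le p)$. By (1),
$$\max\{1,f_j(z_j)\}\le\frac{d\ln z_j}{d\ln p}\le\frac{1+f_j(z_j)}{a}.\tag{16}$$
Also, $B_j\le pX_j/z_j$ when $X_j\ge z_j$. Hence, whenever $z_j=z_j(p)\ge1$,
$$\mathbb E(B_j-p)^+\le\frac{pe^{-z_j}}{z_j},\qquad\mathbb E[B_j;B_j>p]\le2pe^{-z_j}.\tag{17}$$

*Step 1: an upper reference bid.* The highest competing bid is independent of $B_j$ and has mean at most $s$. By (4) and Jensen's inequality,
$$1\ge\mathbb E\big(B_j-\max_{i\ne j}B_i\big)^+\ge\mathbb E(B_j-s)^+\ge s\,\mathbb P(B_j>2s).$$
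So $z_j(2s)\ge\ln s$, and $z_j(4s)\ge2\ln s$ by (16). Thus $\mathbb E[B_j;B_j>4s]\le8/s$, while $\mathbb EB_j\ge1$.

Let $U$ be the set of users with $\gamma_j\ge\pi$. By continuity, some $p_1\le4s$ satisfies
$$\sum_{j\in U}\mathbb E[B_j;B_j>p_1]=|U|/2 .$$
Since $\sum_{j\in U}\mathbb E[B_j\phi_j]=|U|$, winning bids of at most $p_1$ contribute at least $|U|/2$. Hence $p_1G(p_1)\ge\pi s/2$.

Any user $j\in S$ wins when it alone bids above $p_1$, so $1\ge p_1G(p_1)e^{-z_j(p_1)}$. This gives the first inequality below, and (17) then gives the second:
$$z_j(p_1)\ge\ln\frac{\pi s}{2}\quad(j\in S),\qquad\sum_{j\in U}e^{-z_j(p_1)}\ge\frac{|U|}{4p_1}\ge\frac\pi{16}.\tag{18}$$

*Step 2: a lower reference bid.* Put $p_2=p_1\exp(-8/(a\ln s))$. While $z_j\le\ln s$, the upper bound in (16) is at most $(D+1)(\ln s)/a$. So, for some $c\in(0,1)$ and all $j$,
$$z_j(p_2)\ge e^{-8(D+1)/a^2}\ln(\pi s/2)\ge c\ln s .$$

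For $j\in U$ we claim that $z_j(p_1)-z_j(p_2)\ge2\ln\ln s$. This follows from (18) if $z_j(p_2)\le\frac12\ln s$. Otherwise, throughout $[p_2,p_1]$ we have $z_j\ge\frac12\ln s$ and
$$f_j(z_j)\ge\ln(\pi z_j^a)\ge\tfrac a2\ln\ln s .$$
By (16), $dz_j/d\ln p\ge\frac a4\ln s\,\ln\ln s$ on this interval, and the claim follows by integration.

Therefore $\sum_je^{-z_j(p_2)}\ge\frac\pi{16}\ln^2s\ge5\ln s$. This proves (8) with $p=p_2$, and shows that $G(p_2)\le s^{-5}$.

*Step 3: the throughputs.* By (4), (17) and (18),
$$p_2(1-s^{-5})\le s\le p_1+\sum_j\mathbb E(B_j-p_1)^+\le p_1\big(1+O(1/\ln s)\big).$$
So both $p_1$ and $p_2$ equal $s(1+O(1/\ln s))$. Next,
$$1=\mathbb E[B_k\phi_k]\le p_2G(p_2)+2p_2e^{-z_k(p_2)},$$
which gives $z_k(p_2)\le\ln s+C$. Since $x_k(S)=f_k(z_k(p))/p$ for every $p$,
$$\frac{f_k(\ln s-C)}{p_1}\le x_k(S)\le\frac{f_k(\ln s+C)}{p_2}.$$
Now (7) follows from (1). ∎

### Proof of Theorem 3

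Order the levels as $L_{(1)}\ge\dots\ge L_{(n)}$, and put $M_n=\kappa^{-1}\ln(An)$. We have $n\mathbb P(L>M_n+y)\to e^{-\kappa y}$. By the Poisson limit for extremes [15], for each fixed $r$,
$$(L_{(j)}-M_n)_{j\le r}\ \Rightarrow\ (-\kappa^{-1}\ln\Gamma_j)_{j\le r}.\tag{19}$$
Let $Y_n=\max_j\{L_{(j)}-\kappa^{-1}\ln(n/j)\}$, which is positive. The probability that the $j$th term exceeds $y$ is at most
$$\binom nj\Big(\frac{Ce^{-\kappa y}j}{n}\Big)^j\le(eCe^{-\kappa y})^j .$$
Summing over $j$ shows that $\mathbb EY_n=O(1)$.

Fix $\pi\le1/4$ with $\mathbb P(\gamma\ge\pi)>2\pi$. With probability tending to one, Lemma 4 with $D=3/\kappa$ applies to every set of at least $(1-\pi)n$ users. Put $a_n=\mathbb E\ln(1+\gamma\psi(\ln n))=O(\ln\ln n)$. By (7) and Chebyshev's inequality, $T(\mathcal K)-a_n\to0$ in probability.

We first study prices of the form
$$\theta=\frac{M_n+w_n-a_n}{n},\qquad w_n\to w\in\mathbb R.\tag{20}$$
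Write $V(S)=T(S)+\theta|S|-M_n$. Then $V(\mathcal K)\to w$ in probability.

*Step 1: blocking a few users does not pay.* Let $S$ block $b$ users, where $1\le b\le\pi n$. For $k\in S$ put
$$\rho_k=\frac{x_k(S)}{x_k(\mathcal K)}-1 .$$
By (3), $\sum_{k\in S}\rho_k\le b$. By (7), $\rho_k\le1$.

When we pass from $\mathcal K$ to $S$, the bid of $k$ is divided by $1+\rho_k$. The user with the smallest $\rho_k$ therefore still wins every slot that it won before. So $\rho_k\ge0$ for all $k$.

We claim that $\rho_k\le3bn^{-c}$ for all $k$, with $c$ as in Lemma 4. We may assume $bn^{-c}\le1/3$. Let $k$ have the largest $\rho_k$, and let $B_j$ denote the bids in $\mathcal K$. User $k$ wins in $S$ only if $B_k=\max_{j\in S}B_j$. Hence
$$1+\rho_k\le\mathbb E\big[B_k;\ B_k=\max_{j\in S}B_j\big].$$
Split this expectation at the value $p$ that (8) provides for $\mathcal K$.

- The blocked users all bid at most $p$ with probability at least $1-bn^{-c}$, independently of the bids in $S$. So by (4), the part with $B_k>p$ is at most $1/(1-bn^{-c})\le1+2bn^{-c}$.
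- The part with $B_k\le p$ requires every bid in $S$ to be at most $p$. By (8), it is at most $4n\,e^{1-5\ln n}\le n^{-c}$.

This proves the claim.

Now $T(S)-T(\mathcal K)\le\sum_{k\in S}\rho_kx_k(\mathcal K)$. By the claim and (7), the strongest $\lceil n^{c/2}\rceil$ users contribute $o(b\ln n/n)$ to this sum. On the event $Y_n\le\ln\ln n$, every other user has $nx_k(\mathcal K)\le(1-c/2+o(1))\kappa^{-1}\ln n$. Hence, with probability tending to one and simultaneously for all these sets,
$$T(S)-T(\mathcal K)\le\Big(1-\frac c2+o(1)\Big)\frac{b\ln n}{\kappa n}<\theta b .$$

*Step 2: sets of intermediate size do not pay.* Let $t_k=\mathbb E\phi_k$ be the airtime of user $k$ in a set $S$ of size $s$. By (2) and Jensen's inequality,
$$T(S)\le\sum_{k\in S}t_kL_k+\ln(2+\ln s).\tag{21}$$
For $s\ge16$, choose $p$ with $\sum_{j\in S}\mathbb P(B_j>p)=\ln s$, where the bids are now those in $S$. Then $G(p)\le1/s$. Some user $j$ has $\mathbb P(B_j>p)\le(\ln s)/s\le1/e$. For this user, (4) and (17) give $1\le p(1+2\ln s)/s$. Consequently every user has
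$$t_k\le G(p)+\frac1p\le\frac{2+2\ln s}{s}.$$
So $\sum_kt_kL_k$ is at most the average of the $\lfloor s/(2+2\ln s)\rfloor$ highest levels. By (21),
$$T(S)\le\kappa^{-1}\ln(n/s)+C\ln\ln s+Y_n\qquad(16\le s\le n).\tag{22}$$
If $s\le(1-\pi)n$, then $\frac sn\ln n\le(1-\pi)\ln s+1$. Therefore
$$V(S)\le-\frac\pi\kappa\ln s+C\ln\ln s+Y_n .$$
For a large constant $s_0$, all sets with $s_0<s\le(1-\pi)n$ thus lose to $\mathcal K$, with probability as close to one as we wish.

*Step 3: small sets.* Let $1\le s\le s_0$. By (2), (4) and the Cauchy–Schwarz inequality, $L_k/(2s)\le x_k(S)\le L_k\sqrt{3t_k}$. So $t_k\ge1/(12s^2)$. If $S$ contains a user outside $S_r$, then (21) gives
$$T(S)\le L_{(1)}-\frac{L_{(1)}-L_{(r)}}{12s_0^2}+C .$$
By (19), for a large constant $r\ge s_0$ these sets also lose to $\mathcal K$, with probability close to one.

It remains to evaluate $T(S)$ when all levels in $S$ are $M_n+O(1)$. By (2) and dominated convergence, $R_k-L_k\to\ln\psi(X_k)$ in mean. Write $x_k(S)=t_kL_k+v_k$. Then $|v_k|\le2$ and $\sum_kv_k\le g_s+o(1)$.

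Serving the user with the largest $X_k$ gives the throughputs $(L_k+g_s+o(1))/s$. The fair vector has at least as large a sum of logarithms, so
$$\sum_k\ln(st_k)+\frac1{M_n}\Big(\sum_k\frac{v_k}{t_k}-sg_s+o(1)\Big)\ge0 .$$
The first sum is nonpositive, and it vanishes only when all $t_k=1/s$. It follows first that $t_k\to1/s$, and then that $\sum_kv_k\ge g_s-o(1)$. Hence
$$V(S)=\frac1s\sum_{k\in S}(L_k-M_n)+g_s+o(1).$$

By (19), the values of these finitely many sets converge jointly in law. In the limit, $S_j$ has value $W_j$ and is strictly the best set of size $j$. The numbers $w,W_1,W_2,\dots$ are almost surely distinct. Letting $s_0$ and $r$ grow, we conclude that any maximizer $S$ at the price (20) satisfies
$$\mathbb P(S=\mathcal K)\to\mathbb P(W<w),\qquad\mathbb P(S=S_j)\to\mathbb P(J=j,\ W>w).\tag{23}$$
In particular, the expected blocked fraction tends to $\mathbb P(W>w)$.

*Step 4: the optimal price and throughput.* Write the optimal price as $(M_n+w_n-a_n)/n$. A maximizer of (6) at one price is no larger than any maximizer at a higher price. If $w_n\to-\infty$ along a subsequence, (23) therefore shows that the SLA is violated. If $w_n\to+\infty$ along a subsequence, the SLA is slack at a positive price. Both are impossible, so $w_n$ is bounded and the SLA is tight.

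Every subsequential limit $w$ then satisfies $\mathbb P(W>w)=\epsilon$. Thus (23) gives the stated law of $S$.

By (22), $\mathbb ET(\mathcal K)=O(\ln\ln n)$. By (21), every set has $T(S)\le\kappa^{-1}\ln n+Y_n+O(\ln\ln n)$. Since $\mathbb P(S\ne\mathcal K)\to\epsilon$, we get
$$\mathrm{OPT}(\epsilon)\le(\epsilon+o(1))\kappa^{-1}\ln n .$$
Serving $S_1$ with probability $\epsilon$, and $\mathcal K$ otherwise, matches this bound.

Finally, a local policy admits at least $(1-\epsilon)n/2$ users, except with probability $O(1/n)$. By (22), its expected throughput is $O(\ln\ln n)$. ∎

### Proof of Theorem 4

Since $\ln\gamma$ is bounded, Lemma 4 applies to every large set. Uniformly over sets of size $s\to\infty$, it gives
$$T(S)=\frac1s\sum_{k\in S}\ln\gamma_k+\ln\psi(\ln s)+o(1).$$
Sets of bounded size have bounded throughput, while $\ln\psi(\ln n)\to\infty$.

The average of the $\max\{1,\lceil un\rceil\}$ largest values of $\ln\gamma_k$ converges almost surely to $\bar Q(u)$. The convergence is uniform on $[0,1]$, because these functions of $u$ are monotone and $\bar Q$ is continuous. Hence, uniformly in $S$,
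$$T(S)-T(\mathcal K)\le\bar Q(|S|/n)-\bar Q(1)+o(1),\tag{24}$$
where the error tends to zero in mean. Equality holds in (24) for $S=S_j$ when $j/n$ stays away from zero. This gives the limit for the SNR threshold.

Put $F=|S|/n$. The function $\hat Q$ is concave and nonincreasing, so the SLA gives
$$\mathbb E\bar Q(F)\le\hat Q(\mathbb EF)\le\hat Q(1-\epsilon).\tag{25}$$
Conversely, $\hat Q(1-\epsilon)$ is a mixture of two values of $\bar Q$ whose arguments have mean $1-\epsilon$. Randomize between the corresponding sets of strongest users, rounding their sizes up and replacing a zero fraction by a small positive one. This meets the SLA and comes arbitrarily close to the bound. So the optimal gain has the stated limit.

If $Q$ is strictly convex, then so is $\bar Q(u)=\int_0^1Q(uv)\,dv$. Its majorant $\hat Q$ is then the chord from $(0,Q(0+))$ to $(1,\mathbb E\ln\gamma)$. This chord has negative slope and lies strictly above $\bar Q$ on $(0,1)$. An optimal policy makes both inequalities in (25) asymptotically tight. Therefore $F$ concentrates on $\{0,1\}$ and $\mathbb EF\to1-\epsilon$. ∎
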